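\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath,dsfont,enumerate,url}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Viab}{\mathrm{Viab}}
\numberwithin{equation}{section}

\title{Finite termination and its exceptions\\ for the infinite-horizon time crisis problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinite-horizon time crisis problem asks for the least total time that a controlled trajectory has to spend outside a set $\{g\le\lambda\}$. We determine how large the set of levels $\lambda$ can be at which an optimal trajectory leaves $\{g\le\lambda\}$ infinitely often. The initial state is fixed, $\lambda$ ranges over a compact interval, the velocity sets are convex, the value is finite and the optimal trajectories are uniformly bounded. Nothing is assumed about controllability or crossing times. The exceptional levels form a Lebesgue null set, and a set of finite $\frac12$-dimensional Hausdorff measure if the constraint has order at least two. Both bounds are exact: every subset of $[0,1]$ of that size is contained in the exceptional set of a smooth problem of the same class. At the other levels the problem reduces to a free-time problem whose target is the viability kernel, and at almost every level we obtain a maximum principle. Finite termination is nevertheless not generic in the sense of Baire. For one fixed polynomial control system and a residual set of constraints near a ball, the kernel can be reached, but no optimal trajectory ever reaches it.
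\end{abstract}

\section{Introduction}

Consider a control system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad u(t)\in U,\qquad x(0)=x_0,
\end{equation}
and a set of desirable states $K_\lambda:=\{x\in\R^n\,;\,g(x)\le\lambda\}$, described by a function $g$ and a level $\lambda$. The \emph{time crisis problem} over an infinite horizon is
\begin{equation}\label{TC}
\theta(\lambda):=\inf_{x(\cdot)}J_\lambda(x),\qquad J_\lambda(x):=\int_0^{+\infty}\mathds 1_{K_\lambda^c}(x(t))\,\dd t,\tag{TC}
\end{equation}
where $x(\cdot)$ ranges over the solutions of \eqref{sys}. Doyen and Saint-Pierre \cite{DSP} proposed this value as a measure of how far $x_0$ is from being viable. It vanishes exactly when $x_0$ belongs to the viability kernel $\Viab(K_\lambda)$, the set of states from which some trajectory stays in $K_\lambda$ forever \cite{aubin}. A finite value does not by itself mean that the crisis comes to an end, since a trajectory may leave $K_\lambda$ infinitely often with summable durations.

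Optimality conditions have mostly been studied over a finite horizon. Bayen and Rapaport \cite{BR16} obtained first-order conditions from the hybrid maximum principle. Bayen and Pfeiffer \cite{BP} proved second-order conditions for trajectories with finitely many transverse crossings, and Bayen, Boumaza and Rapaport \cite{BBR} weakened the transversality assumption by regularization. The closest work on the infinite horizon is \cite{BR19}. There, \eqref{TC} is rewritten as a free-time problem with target $\Viab(K_\lambda)$, provided that the kernel is reachable and that consecutive crossing times satisfy an additional hypothesis. Necessary conditions for an infinite horizon and a finite value are left as an open problem at the end of \cite{BP}. Whether the finite-horizon theory can be used depends on a prior question: does an optimal trajectory have a last crisis?

We answer this question in terms of the level. Fix $x_0$ and a compact interval of levels on which $\theta$ is finite and the optimal trajectories are uniformly bounded, and assume that the velocity sets are convex. Let $\EE$ be the set of levels at which some optimal trajectory has infinitely many crises.
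\begin{itemize}
\item The set $\EE$ is Lebesgue null. If the constraint has order at least two, then $\EE$ has finite Hausdorff measure $\HH^{1/2}$ (Theorem \ref{thm-upper}). Outside $\EE$, the reformulation of \cite{BR19} needs no hypothesis on crossing times. At almost every level, a possibly abnormal maximum principle holds (Proposition \ref{prop-pmp}).
\item There is no other restriction on the size of $\EE$. A subset of $[0,1]$ is contained in $\EE$ for some smooth problem if and only if it is Lebesgue null. It is contained in $\EE$ for some smooth problem of order at least two if and only if its $\HH^{1/2}$ measure is finite (Theorem \ref{thm-exact}).
\item Never-ending crises can be typical in the sense of Baire. We give a polynomial system and a $C^2$-open set of constraints for each of which the levels where no optimal trajectory reaches the kernel form a residual set of dimension exactly $1/2$. At a fixed level, the same behavior occurs for a residual set of these constraints, although the kernel is always reachable (Theorem \ref{thm-generic}).
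\end{itemize}
In particular, the hypothesis on crossing times in \cite{BR19} cannot in general be justified by a genericity argument on the constraint.

Several ideas are borrowed. The upper bounds exploit the monotonicity of a value with respect to a parameter, as in Clarke's calmness theory \cite{clarke} and Struwe's monotonicity argument \cite{struwe}. The maximum principle combines calmness, a change of time of Dubovitskii--Milyutin type (used in piecewise affine form in \cite{BP}), and Halkin's passage to the limit \cite{halkin}. The lower bound on the dimension in Theorem \ref{thm-generic} is a variant of the inhomogeneous approximation results of \cite{bugeaud,ST}, and we derive it from the mass transference principle \cite{BV}. The contrast between measure and category resembles the one known for systems with infinitely many sinks \cite{newhouse,TY}.

Section \ref{sec-form} sets out the assumptions. Section \ref{sec-reform} contains the upper bounds, the reformulation and the optimality conditions. The converse statements are proved in Section \ref{sec-smooth}, and the polynomial system is studied in Section \ref{sec-poly}.

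\section{Formulation of the problem and assumptions}\label{sec-form}

We write $|\cdot|$ both for the Euclidean norm and for the Lebesgue measure on $\R$. For $0<s\le1$, the Hausdorff measure $\HH^s(E)$ of a set $E\subset\R$ is the limit, as $\delta\downarrow0$, of the infimum of $\sum_i|A_i|^s$ over the countable covers of $E$ by intervals $A_i$ of length at most $\delta$. A set is \emph{residual} if it contains a countable intersection of dense open sets. We fix $x_0\in\R^n$, a function $g:\R^n\to\R$ of class $C^2$ and an interval $I=[\lambda_0,\lambda_1]$. Our first assumption is standard.
\begin{enumerate}
\item[(H1)] The set $U\subset\R^m$ is non-empty and compact, $f$ is of class $C^2$, the sets $f(x,U)$ are convex, and $|f(x,u)|\le C(1+|x|)$ on $\R^n\times U$ for some $C>0$.
\end{enumerate}
Controls are measurable. Under (H1), the set of solutions of \eqref{sys} is compact for locally uniform convergence and $\Viab(K_\lambda)$ is closed \cite{aubin}. By Fatou's lemma, $J_\lambda$ is lower semicontinuous, so that \eqref{TC} has a solution. The function $\theta:\R\to[0,+\infty]$ is non-increasing.
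\begin{enumerate}
\item[(H2)] One has $\theta(\lambda_0)<+\infty$, and the optimal trajectories for all the levels $\lambda\in I$ remain in one compact set $X$.
\end{enumerate}

\begin{rem}
The second part of {\rm(H2)} follows from the first when $K_{\lambda_1}$ is bounded. Indeed, an excursion of an optimal trajectory outside $K_{\lambda_1}$ lasts at most $\theta(\lambda_0)$, and Gronwall's lemma applies.
\end{rem}

The next assumption says that the constraint has \emph{order at least two}. It is used only where indicated. It holds for a position constraint on a mechanical system, or for a bound on the prey when the control acts on the predator as in \cite{BR19}.
\begin{enumerate}
\item[(H3)] On a neighborhood of $g^{-1}(I)$, the function $\nabla g(x)\cdot f(x,u)$ does not depend on $u\in U$.
\end{enumerate}

\begin{defi}
{\rm(i)} A \emph{crisis} of a trajectory $x$ at level $\lambda$ is a connected component of the set $\{t\ge0\,;\,g(x(t))>\lambda\}$. Its \emph{depth} is the supremum of $g(x(t))-\lambda$ over this component.\\
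{\rm(ii)} We denote by $\EE$ the set of $\lambda\in I$ for which some optimal trajectory has infinitely many crises, and by $\EE_\infty$ the set of $\lambda\in I$ for which no optimal trajectory ever enters $\Viab(K_\lambda)$.
\end{defi}

An optimal trajectory that enters the kernel has no crisis afterwards, since a viable continuation would otherwise be cheaper. Hence an optimal trajectory avoids the kernel if and only if it is outside $K_\lambda$ at arbitrarily large times. As every crisis has finite length, we have $\EE_\infty\subset\EE$.

\section{Reformulation of the problem over a finite horizon}\label{sec-reform}

\subsection{Number of crises}

Let $L>0$ be a bound for $|\nabla g\cdot f|$ on $X\times U$, and set
$$
D(\lambda):=\limsup_{\eps\downarrow0}\frac{\theta(\lambda)-\theta(\lambda+\eps)}{\eps}.
$$
By Lebesgue's theorem on monotone functions, $D$ is finite almost everywhere on $I$ and $\int_ID\le\theta(\lambda_0)$.

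\begin{thm}\label{thm-upper}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{enumerate}[{\rm(i)}]
\item For $\lambda\in I$, every optimal trajectory has at most $LD(\lambda)$ crises. In particular, $|\EE|=0$.
\item If {\rm(H3)} holds, there is a set $S\subset I$ such that $\EE\subset S$ and $\HH^{1/2}(S)<+\infty$. For $\lambda\in I\setminus S$, every optimal trajectory $\bar x$ satisfies $\frac{\dd}{\dd t}g(\bar x(t))\ne0$ at each endpoint $t>0$ of a crisis.
\end{enumerate}
\end{thm}

We first prove two lemmas. In both, $\bar x$ is optimal at a level $\lambda\in I$ and $h:=g\circ\bar x$. The function $h$ is $L$-Lipschitz.

\begin{lem}\label{lem-strip}
For all $\eps>0$, one has $|\{t\ge0\,;\,\lambda<h(t)\le\lambda+\eps\}|\le\theta(\lambda)-\theta(\lambda+\eps)$.
\end{lem}

\begin{proof}
The left-hand side is $J_\lambda(\bar x)-J_{\lambda+\eps}(\bar x)$, where $J_\lambda(\bar x)=\theta(\lambda)<+\infty$ and $J_{\lambda+\eps}(\bar x)\ge\theta(\lambda+\eps)$.
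\end{proof}

For $M>0$, let $S_M$ be the set of $\lambda\in I$ such that
\begin{equation}\label{steep}
\theta(\lambda)-\theta(\lambda+d)\ge\sqrt{2d/M}
\end{equation}
for arbitrarily small values of $d>0$.

\begin{lem}\label{lem-cover}
One has $\HH^{1/2}(S_M)\le\sqrt{5M/2}\;\theta(\lambda_0)$. If $\bar x$ has infinitely many crises on each of which $h$ has an $M$-Lipschitz derivative, then $\lambda\in S_M$.
\end{lem}

\begin{proof}
Fix $\delta>0$. The intervals $[\lambda,\lambda+d]$ with $\lambda\in S_M$ and $0<d\le\delta$ satisfying \eqref{steep} cover $S_M$. By the Vitali covering lemma, there are disjoint intervals $[\lambda^i,\lambda^i+d_i]$ among them whose fivefold enlargements cover $S_M$. Since $\theta$ is non-increasing and non-negative,
$$
\sum_i\sqrt{5d_i}\le\sqrt{5M/2}\,\sum_i\big(\theta(\lambda^i)-\theta(\lambda^i+d_i)\big)\le\sqrt{5M/2}\;\theta(\lambda_0).
$$
Letting $\delta\downarrow0$ proves the first assertion.

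Consider now the crises of the second assertion, omitting one if it contains $0$. Their lengths are summable, so their depths tend to zero. In a crisis of depth $d$, the function $h$ attains its maximum at an interior point $t_*$, and $h(t)\ge\lambda+d-M(t-t_*)^2/2$. The crisis therefore lasts at least $\sqrt{2d/M}$. Lemma \ref{lem-strip} with $\eps=d$ gives \eqref{steep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
(i) Select $N$ crises, and let $\eps$ be smaller than all their depths. In each of them, $h$ passes from $\lambda+\eps$ to $\lambda$, and thus spends a time at least $\eps/L$ in $(\lambda,\lambda+\eps]$. Lemma \ref{lem-strip} yields $N\eps/L\le\theta(\lambda)-\theta(\lambda+\eps)$, whence $N\le LD(\lambda)$.

(ii) By compactness, there is $\delta>0$ such that $X\cap g^{-1}([\lambda_0-\delta,\lambda_1+\delta])$ lies in the neighborhood given by (H3). On that neighborhood, $\nabla g\cdot f$ is a $C^1$ function of $x$ alone. Hence there is $M>0$, independent of $\lambda$ and $\bar x$, such that $\dot h$ is $M$-Lipschitz on every time interval where $|h-\lambda|\le\delta$. Take $S:=S_M$. All but finitely many crises have depth at most $\delta$, so $\EE\subset S$ by Lemma \ref{lem-cover}.

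If $\dot h(t_0)=0$ at an endpoint $t_0$ of a crisis, then $0<h(t)-\lambda\le M(t-t_0)^2/2$ for $t$ in this crisis and close to $t_0$. By Lemma \ref{lem-strip}, inequality \eqref{steep} holds for all small $d$, and $\lambda\in S$.
\end{proof}

Every trajectory that reaches the kernel can be continued at no cost. For $\lambda\in I\setminus\EE$, we thus have
\begin{equation}\label{free}
\theta(\lambda)=\min\Big\{\int_0^T\mathds 1_{K_\lambda^c}(x(t))\,\dd t\;;\;T\ge0,\ x\text{ solves \eqref{sys}},\ x(T)\in\Viab(K_\lambda)\Big\},
\end{equation}
and the solutions of \eqref{TC} are exactly the viable continuations of the solutions of \eqref{free}.

\subsection{First-order optimality conditions}

Set $H(x,p,u):=p\cdot f(x,u)$, and let $N_C$ denote the limiting normal cone to a closed set $C$.

\begin{prop}\label{prop-pmp}
Assume {\rm(H1)} and {\rm(H2)}. Let $\lambda\in I$ and $\Lambda\in\R$ satisfy $D(\lambda)<\Lambda$, let $(\bar x,\bar u)$ be optimal, and let $T>0$ be such that $\bar x(t)\in K_\lambda$ for $t\ge T$. Then there exist $\alpha\ge0$, $p_0\in\R^n$ and a non-negative measure $\mu$ on $[0,T]$, supported in $\{t\,;\,g(\bar x(t))=\lambda\}$, with
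\begin{equation}\label{nontriv}
\alpha+|p_0|=1,\qquad \textstyle\int\dd\mu\le\alpha\Lambda,
\end{equation}
such that the solution $p$ of
\begin{equation}\label{adj}
p(t)=p_0-\int_0^t\nabla_xH(\bar x,p,\bar u)\,\dd r-\int_{[0,t]}\nabla g(\bar x)\,\dd\mu
\end{equation}
satisfies $p(T)\in N_{\Viab(K_\lambda)}(\bar x(T))$ and, for almost every $t$,
\begin{equation}\label{ham}
H(\bar x(t),p(t),\bar u(t))=\min_{u\in U}H(\bar x(t),p(t),u)=-\alpha\mathds 1_{K_\lambda^c}(\bar x(t)).
\end{equation}
There is also a triplet $(\alpha,p_0,\mu)$ having these properties on $[0,+\infty)$, without the condition on $p(T)$.
\end{prop}

\begin{proof}
We use the following case of \cite[Theorem 9.3.1]{vinter}. Let a process minimize a $C^1$ function $\Psi(Y(0),Y(T))$ subject to $\dot Y=F(t,Y,v)$, $v$ in a compact set, $(Y(0),Y(T))\in C$ and $c_0(Y)+c_1(t)\le0$. Here $C$ is closed, $c_0$ is $C^1$, $c_1$ is upper semicontinuous, and $F$, $D_YF$ are locally bounded, measurable in $t$ and continuous in $(Y,v)$. Then there is a non-zero triplet $(\alpha,P_0,\mu)$, with $\alpha\ge0$ and $\mu\ge0$ supported where the constraint is active, such that the solution of
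$$
P(t)=P_0-\int_0^t\nabla_Y(P\cdot F)\,\dd r-\int_{[0,t]}\nabla c_0\,\dd\mu
$$
satisfies $(-P_0,P(T))\in\alpha\nabla\Psi+N_C$, and the control minimizes $P\cdot F$ almost everywhere.

Let $O$ be the union of the crises of $\bar x$, which is open in $[0,T]$, and let $R>\max_X|g-\lambda|$. Choose $e_0>0$ such that $\theta(\lambda+e)+\Lambda e\ge\theta(\lambda)$ for $e\in[0,e_0]$. Consider the minimization of $\sigma(T)+\Lambda e(0)$ subject to
\begin{gather*}
\dot x=vf(x,u),\qquad \dot e=0,\qquad \dot\sigma=v\mathds 1_O(t),\qquad (u,v)\in U\times[\tfrac12,\tfrac32],\\
g(x)-\lambda-e-R\mathds 1_O(t)\le0,\qquad x(0)=x_0,\quad e(0)\in[0,e_0],\quad \sigma(0)=0,\quad x(T)\in\Viab(K_\lambda).
\end{gather*}
Given a feasible process, use $\int_0^tv$ as the new time and continue the trajectory inside $K_\lambda$. This produces a solution of \eqref{sys} that spends at most the time $\sigma(T)$ outside $K_{\lambda+e}$. The cost is therefore at least $\theta(\lambda+e)+\Lambda e\ge\theta(\lambda)$, with equality for $u=\bar u$, $v=1$, $e=0$.

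Apply the above result to this minimizer, and let $p$ be the $x$-component of $P$. The $\sigma$-component is equal to $\alpha$. The endpoint conditions on the $e$-component give $\mu([0,T])\le\alpha\Lambda$. In particular $(\alpha,p_0)\ne0$, so we may normalize as in \eqref{nontriv}. The pair $(\bar u(t),1)$ minimizes $v\,(H(\bar x,p,u)+\alpha\mathds 1_O)$, and $1$ is interior to $[\frac12,\frac32]$. This gives \eqref{ham}.

Finally, let $T\to+\infty$. By \eqref{nontriv}, along a sequence, $(\alpha,p_0)$ converges and the measures converge vaguely on $[0,+\infty)$. By variation of constants in \eqref{adj}, the costates converge at every time that is not an atom of the limit measure. The support condition and \eqref{nontriv}--\eqref{ham} pass to the limit.
\end{proof}

\begin{rem}
Suppose that $\bar x(T)$ is interior to the kernel. Take a smooth $\phi\ge0$ that vanishes near $\bar x(T)$ and exceeds $\theta(\lambda)$ outside the kernel. Then $\bar x$ solves the problem of {\rm\cite{BP}} with horizon $T$ and pay-off $\phi$. The second-order conditions of {\rm\cite{BP}} thus hold for \eqref{TC} whenever the assumptions made there on the control constraints and on the contacts with $\partial K_\lambda$ are met.
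\end{rem}

\section{Exceptional levels: case of smooth dynamics}\label{sec-smooth}

In this section $I=[0,1]$. By a \emph{smooth problem} we mean data $(f,U,g,x_0)$ satisfying (H1) and (H2), with $f$ and $g$ of class $C^\infty$ and $g(x)\to+\infty$ as $|x|\to+\infty$.

\begin{thm}\label{thm-exact}
Let $E\subset[0,1]$.
\begin{enumerate}[{\rm(i)}]
\item There is a smooth problem with $E\subset\EE$ if and only if $|E|=0$. In that case one can obtain $E\subset\EE_\infty$.
\item There is a smooth problem satisfying {\rm(H3)} with $E\subset\EE$ if and only if $\HH^{1/2}(E)<+\infty$. If $\HH^{1/2}(E)=0$, one can obtain $E\subset\EE_\infty$.
\end{enumerate}
\end{thm}

The proof is given after two lemmas. The first one turns a minimization over sequences into a time crisis problem. In that problem, the trajectory begins with a crisis whose length encodes a price $P(a)$, and then goes through peaks of heights $a_1,a_2,\dots$

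\subsection{Realization of a family of peaks}

Let $k\in\{1,2\}$. For a sequence $a=(a_j)_{j\ge1}$, set
$$
\Sigma(a,\lambda):=2\sum_{j\ge1}(a_j-\lambda)_+^{1/k}\in[0,+\infty].
$$

\begin{lem}\label{lem-real}
Let $\Omega$ be a closed subset of a countable product of finite subsets of $[0,2]$, containing the zero sequence. Let $P:\Omega\to[0,\bar P]$ be lower semicontinuous. There is a smooth problem, satisfying {\rm(H3)} if $k=2$, with the following property. Each trajectory of finite cost is labeled by some $a\in\Omega$, and for $\lambda\in I$ the labels of the optimal trajectories are exactly the minimizers of $P+\Sigma(\cdot,\lambda)$ over $\Omega$. A trajectory has crises at arbitrarily large times if and only if its label satisfies $a_j>\lambda$ for infinitely many $j$.
\end{lem}

\begin{proof}
\emph{The curves.} For $b\in[0,3]$, define an even function $B_b$ by $B_b(r):=b-|r|^k$ as long as this quantity is at least $-2$. Afterwards, let $B_b$ decrease to $-3$ and stay there. It does so with slope $-1$ if $k=1$. If $k=2$, it does so with a continuous derivative and constant second derivative $2(b+2)$. In both cases $B_b(r)=-3$ for $|r|\ge6$.

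Choose a continuous injection $\iota:\Omega\to[0,1]$. Since $P$ is lower semicontinuous, the set
$$
\hat\Omega:=\{(\iota(a),\tau)\,;\,a\in\Omega,\ P(a)\le\tau\le\bar P\}\subset\R^2
$$
is compact. Put $t_j:=1+\bar P+12j$. For $\omega=(\iota(a),\tau)\in\hat\Omega$, define
$$
Y_\omega(t):=\begin{cases}3&\text{if }0\le t\le1+\tau,\\ B_3(t-1-\tau)&\text{if }1+\tau\le t\le t_1-6,\\ B_{a_j}(t-t_j)&\text{if }|t-t_j|\le6,\ j\ge1.\end{cases}
$$
The map $(\omega,t)\mapsto Y_\omega(t)$ is continuous. Let $Z\subset\R\times\R^2\times\R$ be the closure of
$$
\big([e^{-1},1]\times\R^2\times\{3\}\big)\cup\big\{(e^{-t},e^{-t}\omega,Y_\omega(t))\,;\,t\ge1,\ \omega\in\hat\Omega\big\}.
$$
By compactness of $\hat\Omega$, the closure only adds points whose first coordinate is zero. Like any closed set, $Z$ is the zero set of a bounded $C^\infty$ function $\chi\ge0$.

\emph{The system.} Let $\psi\ge0$ be smooth, supported in $(e^{-1},1)$, and such that $\int_0^1e^t\psi(e^{-t})\,\dd t=1$. With $z\in\R^2$ and $(u_1,u_2)\in[0,1]\times[0,\bar P]$, consider
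$$
\dot\eta=-\eta,\qquad \dot z=-z+\beta(x)\psi(\eta)(u_1,u_2),\qquad \dot q=q+\chi(\eta,z,y),
$$
together with
$$
\dot y=u_3\in[-1,1]\quad\text{if }k=1,\qquad\qquad \dot y=v,\quad\dot v=-2+\beta(x)u_3,\quad u_3\in[0,12]\quad\text{if }k=2.
$$
Here $x$ is the full state and $\beta$ is a smooth function with values in $[0,1]$, chosen below. Initially $\eta=1$, $y=3$, and the other coordinates vanish.

Along any trajectory, $z$ stays in $[0,1]\times[0,\bar P]$, and $z(t)=e^{-t}\omega$ for $t\ge1$ with a constant $\omega$. Moreover, either $q(t)\to+\infty$ or $q\equiv0$. In the second case $(\eta,z,y)$ stays in $Z$, so that $\omega\in\hat\Omega$ and $y=Y_\omega$. The trajectories with $q\equiv0$ thus lie in a ball that does not depend on $\beta$. Choose a smooth $g$ equal to $y$ on this ball and tending to $+\infty$ at infinity.

If $k=1$, take $\beta\equiv1$. If $k=2$, take $\beta=0$ where $-1\le g\le2$, and $\beta=1$ where $g\le-2$ or $g\ge3$; then (H3) holds. In both cases (H1) holds. Every $\omega\in\hat\Omega$ is realized by a trajectory with $q\equiv0$. To see this, take $(u_1,u_2)\equiv\omega$ and $u_3=\dot Y_\omega$ if $k=1$, or $u_3=\ddot Y_\omega+2$ if $k=2$. In the latter case, $u_3=0$ wherever $-2<Y_\omega<3$, so the factor $\beta$ has no effect.

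\emph{The cost.} A trajectory with $q\to+\infty$ has infinite cost. For $\lambda\in[0,1]$, a trajectory with $q\equiv0$ and $\omega=(\iota(a),\tau)$ has cost
$$
1+(3-\lambda)^{1/k}+\tau+\Sigma(a,\lambda).
$$
This is finite for $a=0$, so (H2) holds. For a given $a$, the best choice is $\tau=P(a)$. All the assertions follow.
\end{proof}

\subsection{Proof of the characterization}

The second lemma is needed only when $0<\HH^{1/2}(E)<+\infty$.

\begin{lem}\label{lem-measure}
Let $E\subset[0,1]$ satisfy $\HH^{1/2}(E)<+\infty$. There is a finite Borel measure $\nu$ on $\R$ such that every $\lambda\in E$ admits a sequence of positive numbers $d_i\to0$ with
\begin{equation}\label{scales}
\sum_i\frac{\min(\eps,d_i)}{\sqrt{d_i}}\le\nu((\lambda,\lambda+\eps])\qquad\text{for all }\eps>0.
\end{equation}
\end{lem}

\begin{proof}
Suppose first that $\HH^{1/2}(E)=0$. There are intervals $A_j$ of positive length, with $\sum_j|A_j|^{1/2}<+\infty$, that cover each point of $E$ infinitely often. Let $\nu$ have density $\sum_j|A_j|^{-1/2}\mathds 1_{3A_j}$, where $3A_j$ is the threefold enlargement of $A_j$. Then \eqref{scales} holds when the $d_i$ are the lengths of the intervals $A_j$ containing $\lambda$.

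In general, $\nu_0(A):=\HH^{1/2}(A\cap E)$ defines a finite Borel measure without atoms. Say that $d>0$ is \emph{good} for $\lambda$ if
$$
\nu_0((\lambda,\lambda+\eps])\ge\frac{\eps}{20\sqrt d}\qquad\text{for all }\eps\in(0,d].
$$
Let $E_l$ be the set of $\lambda\in E$ with no good $d\le1/l$. We claim that $\HH^{1/2}(E_l)=0$.

Let $A$ be an interval of length $d\in(0,1/l]$. As $d$ is not good and $\nu_0$ has no atoms, each $\lambda\in E_l\cap A$ lies in an open interval $A_\lambda$ with $|A_\lambda|\le2d$ and $\nu_0(A_\lambda)\le|A_\lambda|/(20\sqrt d)$. The union $O$ of these intervals satisfies $|O|\le5d$. A compact subset of $O$ is covered by finitely many of them, and in a minimal such cover no point lies in more than two. By inner regularity, $\nu_0(O)\le10d/(20\sqrt d)$. Therefore
$$
\HH^{1/2}(E_l\cap A)\le\nu_0(O)\le\tfrac12|A|^{1/2}.
$$
Summing over fine covers of $E_l$ gives $\HH^{1/2}(E_l)\le\frac12\HH^{1/2}(E_l)$, which proves the claim.

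The first part of the proof provides a measure $\nu_1$ for the set $\bigcup_lE_l$. For any other $\lambda\in E$, choose good numbers $d_i$ with $d_{i+1}\le d_i/4$. Each term of the sum in \eqref{scales} is at most $20\,\nu_0((\lambda,\lambda+\eps])$. The terms with $d_i\ge\eps$ increase by a factor of at least two, and those with $d_i<\eps$ decrease by a factor of at least two. The sum is thus at most four times its largest term, and $\nu:=80\nu_0+\nu_1$ is suitable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-exact}]
The conditions on $E$ are necessary by Theorem \ref{thm-upper}.

\emph{Null sets.} Let $k\in\{1,2\}$ and $\HH^{1/k}(E)=0$. Choose intervals $(b_j-d_j,b_j)$, with $b_j\in(0,2]$ and $\sum_jd_j^{1/k}<+\infty$, that cover each point of $E$ infinitely often. Apply Lemma \ref{lem-real} to
$$
\Omega:=\prod_j\{0,b_j\},\qquad P(a):=2\sum_{j\,:\,a_j=0}d_j^{1/k}.
$$
The function $P$ is continuous, and the minimization of $P+\Sigma(\cdot,\lambda)$ splits over $j$. The choice $a_j=0$ costs $2d_j^{1/k}$, while the choice $a_j=b_j$ costs $2(b_j-\lambda)_+^{1/k}$. If $\lambda\in(b_j-d_j,b_j)$, every minimizer has $a_j=b_j>\lambda$. Hence $E\subset\EE_\infty$.

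\emph{Sets of finite $\HH^{1/2}$ measure.} Take $k=2$ and the measure $\nu$ of Lemma \ref{lem-measure}. The function $W(\lambda):=4\nu((\lambda,+\infty))$ is right-continuous. Let $\Omega$ be the set of sequences such that
$$
a_j\in2^{-j}\mathbb Z\cap[0,2],\qquad|a_{j+1}-a_j|\le2^{2-j}\qquad(j\ge1).
$$
Each $a\in\Omega$ has a limit $a_\infty$, which depends continuously on $a$, and $|a_j-a_\infty|\le2^{3-j}$. It follows that $\Sigma(a,\cdot)$ is infinite on $(-\infty,a_\infty)$, and finite and continuous on $[a_\infty,+\infty)$. It also follows that $\Sigma(\cdot,\lambda)$ is locally constant on the open set $\{a\,;\,a_\infty<\lambda\}$. Hence
$$
P(a):=\sup_{\lambda>a_\infty}\big(W(\lambda)-\Sigma(a,\lambda)\big)
$$
is lower semicontinuous, with values in $[0,4\nu(\R)]$. Using right-continuity at $\lambda=a_\infty$, we obtain
\begin{equation}\label{envelope}
P(a)+\Sigma(a,\lambda)\ge W(\lambda)\qquad\text{for all }a\in\Omega,\ \lambda\in\R.
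\end{equation}
We apply Lemma \ref{lem-real} to $(\Omega,P)$. Given $\lambda\in E$, it remains to find $a\in\Omega$ that achieves equality in \eqref{envelope} and has infinitely many terms above $\lambda$.

Take $(d_i)$ as in \eqref{scales}. After extracting a subsequence, there are distinct integers $j_i\ge1$ with $2^{1-j_i}\le d_i<2^{2-j_i}$. Set $a_j:=2^{-j}(\lfloor2^j\lambda\rfloor+2)$ if $j$ is one of the $j_i$, and $a_j:=2^{-j}\lfloor2^j\lambda\rfloor$ otherwise. Then $|a_j-\lambda|\le2^{1-j}$, so $a\in\Omega$ and $a_\infty=\lambda$. The terms above $\lambda$ are exactly the $a_{j_i}$, and $\delta_i:=a_{j_i}-\lambda$ lies in $(d_i/4,d_i]$. For all $\eps>0$,
$$
\Sigma(a,\lambda)-\Sigma(a,\lambda+\eps)\le2\sum_i\frac{\min(\eps,\delta_i)}{\sqrt{\delta_i}}\le4\sum_i\frac{\min(\eps,d_i)}{\sqrt{d_i}}\le W(\lambda)-W(\lambda+\eps).
$$
This means that $P(a)\le W(\lambda)-\Sigma(a,\lambda)$, which is the required equality.
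\end{proof}

\begin{rem}
For $k=2$, the dynamics of Lemma \ref{lem-real} does not depend on the control near $g^{-1}(I)$. The exponent $1/2$ therefore cannot be lowered by assuming that the constraint has a higher order.
\end{rem}

\section{Exceptional levels: case of polynomial dynamics}\label{sec-poly}

The previous construction uses flat functions and a specially chosen constraint. We now show that never-ending crises need neither. For $2\le r\le\infty$, let $C^r_b$ be the space of functions whose derivatives up to order $r$ are continuous and bounded, with its usual complete metrizable topology.

\begin{thm}\label{thm-generic}
Let $I=[-\frac12,\frac12]$. There exist a polynomial control-affine system in $\R^{11}$ with a compact convex control set, a point $x_0$, a quadratic function $g_0$ whose sublevel sets are balls, and $\eps_0>0$, such that the following holds for $g=g_0+\varphi$ whenever $\|\varphi\|_{C_b^2}<\eps_0$.
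\begin{enumerate}[{\rm(i)}]
\item For every $\lambda\in I$, the kernel $\Viab(K_\lambda)$ can be reached from $x_0$ in time $\pi$.
\item The set $\EE_\infty$ is residual in $I$ and has Hausdorff dimension $1/2$.
\end{enumerate}
Moreover, for each fixed $\lambda\in I$ and $2\le r\le\infty$, the functions $\varphi$ for which $\lambda\in\EE_\infty$ form a residual subset of $\{\varphi\in C^r_b\,;\,\|\varphi\|_{C^2_b}<\eps_0\}$.
\end{thm}

The mechanism is as follows. A quasi-periodic forcing produces peaks whose heights are dense in $I$. Each peak can be suppressed by an intervention, which uses an amount of a resource that is independent of the height of the peak and summable over time. The resource can also be spent on shortening the first crisis. When a peak is only slightly too high, it is cheaper to let the crisis happen.

\subsection{The system}

Identify $\R^2$ with $\mathbb C$ and put $\vartheta:=1/\sqrt2$. The state is $x=(\xi,\zeta,\eta_1,\eta_2,w,\rho,y,z,q)\in\mathbb C^2\times\R^7$. The uncontrolled coordinates solve
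$$
\dot\xi=\mathrm i\xi,\quad\dot\zeta=\mathrm i\vartheta\zeta,\quad\dot\eta_1=-\eta_1^2,\quad\dot\eta_2=-\eta_2(\eta_1+\eta_2),\quad\dot w=-w(\eta_1+2\eta_2),\quad\dot\rho=-\rho,
$$
with initial values chosen so that
$$
\xi=e^{\mathrm it},\quad\zeta=e^{\mathrm i\vartheta t},\quad\eta_1=\frac1{t+e},\quad\eta_2=\frac{\eta_1}{\log(t+e)},\quad w=\frac{\eta_1}{\log^2(t+e)},\quad\rho=e^{-t}.
$$
Note that $\int_0^{+\infty}w=1$. The other coordinates start from $(y,z,q)=(0,1,0)$ and solve
$$
\dot y=u_1,\qquad\dot z=-z-\rho(wy+u_2),\qquad\dot q=q+\sum_{i=1}^3\big(c_i^2+2c_iv_i+v_i'\big),
$$
where $c_1:=y(y-1)$, $c_2:=y(1-y)\,\mathrm{Re}\,\xi$ and $c_3:=-z$. The control set is defined by
$$
|u_1|\le1,\qquad0\le u_2\le1,\qquad0\le v_i\le1,\qquad v_i^2\le v_i'\le1\quad(i=1,2,3).
$$
The solutions issued from $x_0$ exist for all $t\ge0$. Each summand in $\dot q$ equals $(c_i+v_i)^2+(v_i'-v_i^2)\ge0$. Thus either $q\to+\infty$, or $q\equiv0$ and $c_i\le0$ at all times for $i=1,2,3$. In the second case we call the trajectory \emph{feasible}. Conversely, if $c_1,c_2,c_3$ stay non-positive, then they stay in $[-1,0]$, and the choice $v_i=-c_i$, $v_i'=c_i^2$ gives $q\equiv0$.

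Define the \emph{windows} $W_j:=\{t\ge0\,;\,|t-2\pi j|\le\pi/2\}$ for $j\ge0$. Feasible trajectories correspond exactly to the pairs $(y,u_2)$ of functions with values in $[0,1]$ such that
\begin{itemize}
\item $y$ is $1$-Lipschitz, $y(0)=0$, and $y$ is identically $0$ or identically $1$ on each window;
\item $u_2$ is measurable, and the resource $b(t):=z(t)/\rho(t)=1-\int_0^t(wy+u_2)$ remains non-negative.
\end{itemize}
They stay in the closed ball $B$ of radius $3$ centered at the origin. Set
$$
\ell(x):=8(\mathrm{Re}\,\xi-1)+\mathrm{Re}\,\zeta-4y+z+30\rho,\qquad g_0(x):=\ell(x)+\eps_0|x|^2.
$$
As $\eps_0\to0$, the functions $g$ of the theorem converge to $\ell$ in $C^2(B)$, uniformly in $\varphi$. Since $g$ tends to $+\infty$ at infinity, only feasible trajectories can have a finite cost.

\begin{rem}\label{rem-growth}
To meet the growth condition in {\rm(H1)}, multiply $f$ by a smooth function with values in $(0,1]$ that equals $1$ on $B$ and decays fast enough. This does not change the feasible trajectories. The others are only slowed down and still have infinite cost. The results of Sections \ref{sec-form} and \ref{sec-reform} are therefore available.
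\end{rem}

Let $x^0(t)$ be the state whose uncontrolled coordinates are as above and whose coordinates $y,z,q$ vanish. For $j\ge1$, set
$$
G_j(r):=g(x^0(2\pi j+r))\quad(|r|\le1),\qquad a_j:=\max_{[-1,1]}G_j.
$$

\begin{lem}\label{lem-bounds}
If $\eps_0$ is small enough, then $|g-\ell|\le\frac12$ and $\frac12\le\partial_zg\le2$ on $B$, and $G_j''\le-2$ for all $j\ge1$. Moreover, every feasible trajectory satisfies $g(x(1))>1$. It also satisfies $g(x(t))<-1$ for all $t\ge\pi$, except possibly when $|t-2\pi j|<1$ for some $j$ such that $y=0$ on $W_j$.
\end{lem}

\begin{proof}
The first two bounds are clear. For $g=\ell$, one has $G_j''\le-8\cos1+\frac12+30e^{1-2\pi}<-3$. The first two derivatives of $x^0$ are bounded, so $G_j''\le-2$ for small $\eps_0$.

Along a feasible trajectory we have $0\le z\le\rho$, and $\ell(x(1))\ge8(\cos1-1)-5+30/e>2$. On $[\pi,3\pi/2]$, we have $\ell\le-7+31e^{-\pi}<-2$. For $t\ge3\pi/2$, we have $z+30\rho<0.3$, so that $\ell<-2$ if $y=1$ or if $\cos t\le\cos1$. The conclusion follows from $|g-\ell|\le\frac12$.
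\end{proof}

We fix such an $\eps_0$. Take $u_2\equiv0$, let $y$ rise from $0$ to $1$ during $[\pi/2,\pi/2+1]$, and keep $y=1$ afterwards. This trajectory is feasible because $\int_0^{+\infty}w=1$, and it stays in $K_\lambda$ for $t\ge\pi$ and $\lambda\in I$. This proves Theorem \ref{thm-generic}(i), and also (H2).

\subsection{An exchange argument}

\begin{lem}\label{lem-save}
There is $\kappa>0$ with the following property. Let $\lambda\in I$, and let $(y,u_2)$ and $(\tilde y,\tilde u_2)$ be feasible pairs that coincide on $[0,\pi]$, with $\tilde y\le y$ and $\tilde u_2\le u_2$. Set
$$
\delta:=\int_\pi^{+\infty}\big(w(y-\tilde y)+u_2-\tilde u_2\big)\,\dd t.
$$
Then one can increase $\tilde u_2$ on $[0,1]$ so that the resulting trajectory $\tilde x$ is feasible, satisfies $\tilde z\le z$, and spends at least $\kappa\delta$ less time than $x$ outside $K_\lambda$ during $[0,\pi]$.
\end{lem}

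\begin{proof}
We have $\delta\le b(1)\le\int_0^1(1-u_2)\le1$. We can thus increase $\tilde u_2$ on $[0,1]$, keeping it at most $1$, so that its integral increases by $\delta$. The new resource $\tilde b$ is non-increasing, is at most $b$, and has the same limit as $b$. Hence $0\le\tilde z\le z$, and $\tilde x$ is feasible.

On $[0,\pi]$, the two trajectories differ only in the coordinate $z$, so $g(\tilde x)\le g(x)$ there. On $[1,\pi]$ we have $\tilde b=b-\delta$, so $g(\tilde x)\le g(x)-\delta'$ with $\delta':=e^{-\pi}\delta/2\le\frac12$. Let $L$ be a common Lipschitz constant of the functions $g\circ x$ for feasible $x$. By Lemma \ref{lem-bounds}, $g\circ x$ goes from above $1$ to below $-1$ during $[1,\pi]$. It thus spends a time at least $\delta'/L$ in $(\lambda,\lambda+\delta']$. At these times $x$ is outside $K_\lambda$ and $\tilde x$ is inside. We can take $\kappa:=e^{-\pi}/(2L)$.
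\end{proof}

Set $d_j:=j^{-2}(\log j)^{-5}$ for $j\ge2$.

\begin{lem}\label{lem-exchange}
If $\lambda\in I$ and $0<a_j-\lambda<d_j$ for infinitely many $j$, then $\lambda\in\EE_\infty$.
\end{lem}

\begin{proof}
Let $x$ be optimal and let $j$ be a large index with $0<a_j-\lambda<d_j$. Suppose that $y=1$ on $W_j$, and set
$$
\tilde y(t):=\min\big(y(t),\mathrm{dist}(t,W_j)\big),\qquad\tilde u_2:=u_2.
$$
The function $\tilde y$ is $1$-Lipschitz and vanishes on $W_j$. It coincides with $y$ on $[0,\pi]$ and on the other windows, which are at distance more than $1$ from $W_j$. Lemma \ref{lem-save} applies with
$$
\delta\ge\int_{W_j}w\ge\frac{c}{j\log^2j},
$$
where $c>0$ does not depend on $j$.

After time $\pi$, crises occur only inside windows, and $g(\tilde x)\le g(x)$ on every window other than $W_j$. Let $r_j$ be the maximum point of $G_j$. For $|r|\le1$, Lemma \ref{lem-bounds} gives
$$
g(\tilde x(2\pi j+r))\le G_j(r)+2e^{1-2\pi j}\le\lambda+d_j+2e^{1-2\pi j}-(r-r_j)^2.
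$$
Consequently,
$$
J_\lambda(\tilde x)-J_\lambda(x)\le2\big(d_j+2e^{1-2\pi j}\big)^{1/2}-\frac{\kappa c}{j\log^2j}.
$$
The right-hand side is negative for large $j$, which contradicts optimality.

Thus $y=0$ on $W_j$. As $z\ge0$ and $\partial_zg>0$, we get $g(x(2\pi j+r_j))\ge a_j>\lambda$. Every optimal trajectory therefore has crises at arbitrarily large times.
\end{proof}

\subsection{Distribution of the peaks}

We use two known results.
\begin{itemize}
\item \emph{Inhomogeneous approximation} \cite[Theorem 440]{HW}. If $\vartheta$ is irrational and $\gamma\in\R$, then $\mathrm{dist}(j\vartheta-\gamma,\mathbb Z)<3/j$ for infinitely many positive integers $j$.
\item \emph{Mass transference principle} \cite[Theorem 2]{BV}. Let $0<s<1$, and let $A_j\subset\R$ be closed intervals with radii $\varrho_j\to0$. Suppose that almost every real number lies in infinitely many of the concentric intervals of radii $\varrho_j^s$. Then the set of points lying in infinitely many $A_j$ has infinite $\HH^s$ measure in every interval of positive length.
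\end{itemize}

\begin{lem}\label{lem-dense}
There is $C>0$ such that every $\lambda\in I$ satisfies $|a_j-\lambda|\le C/j$ for infinitely many $j$.
\end{lem}

\begin{proof}
The function
$$
\Gamma(\gamma):=\max_{|r|\le1}g\big(e^{\mathrm ir},e^{\mathrm i(2\pi\gamma+\vartheta r)},0,\dots,0\big)
$$
is Lipschitz and $1$-periodic. Since $\eta_1,\eta_2,w,\rho$ are $O(1/j)$ on $W_j$, we have $a_j=\Gamma(j\vartheta)+O(1/j)$. Taking $r=0$ gives $\Gamma(0)\ge\frac12$. For $|r|\le1$, we have $8(\cos r-1)-\cos(\vartheta r)\le7\cos r-8\le-1$, whence $\Gamma(\frac12)\le-\frac12$. So $\lambda=\Gamma(\gamma)$ for some $\gamma$, and the approximation theorem completes the proof.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm-generic}]
\emph{Residual levels.} By Lemma \ref{lem-dense}, the open set $\bigcup_{j\ge N}(a_j-d_j,a_j)$ meets every subinterval of $I$ of positive length, for each $N$. By Lemma \ref{lem-exchange}, the points of $I$ that belong to all these sets are in $\EE_\infty$.

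\emph{Lower bound on the dimension.} Let $0<s<1/2$, and let $A_j$ be the closed interval with center $a_j-d_j/2$ and radius $d_j/4$. Since $j(d_j/4)^s\to+\infty$, Lemma \ref{lem-dense} shows that each point of $I$ lies in infinitely many of the concentric intervals of radii $(d_j/4)^s$. Interleave $(A_j)$ with a sequence of closed intervals that are disjoint from $I$, have radii tending to zero, and cover each point of $\R\setminus I$ infinitely often. By the mass transference principle, the points of $I$ lying in infinitely many $A_j$ form a set of infinite $\HH^s$ measure. They belong to $\EE_\infty$ by Lemma \ref{lem-exchange}.

\emph{Upper bound on the dimension.} Let $x$ be optimal. Apply Lemma \ref{lem-save} with $\tilde y=y$ and $\tilde u_2=u_2\mathds 1_{[0,\pi]}$. As $g(\tilde x)\le g(x)$ at all times, optimality forces $u_2=0$ almost everywhere on $[\pi,+\infty)$. On a window $W_j$ with $j\ge1$ and $y=0$, the resource $b$ is then constant. So $g\circ x$ has a second derivative there, bounded by a constant $M$ independent of $j$, $x$ and $\lambda$. All the crises after time $\pi$ lie in such windows. Lemma \ref{lem-cover} gives $\EE_\infty\subset S_M$ and $\HH^{1/2}(\EE_\infty)<+\infty$.

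\emph{Residual constraints.} Fix $\lambda\in I$. The number $a_j=a_j(\varphi)$ depends continuously on $\varphi$, so the set
$$
\mathcal O_N:=\big\{\varphi\in C^r_b\,;\,\|\varphi\|_{C^2_b}<\eps_0,\ \ 0<a_j(\varphi)-\lambda<d_j\text{ for some }j\ge N\big\}
$$
is open. Given $\varphi\in C^r_b$ with $\|\varphi\|_{C^2_b}<\eps_0$, the constants $e_j:=\lambda-a_j(\varphi)+d_j/2$ tend to zero along a subsequence, by Lemma \ref{lem-dense}. Since $a_j(\varphi+e_j)=\lambda+d_j/2$, the set $\mathcal O_N$ is dense among these $\varphi$. By Lemma \ref{lem-exchange}, $\lambda\in\EE_\infty$ for every $\varphi\in\bigcap_N\mathcal O_N$.
\end{proof}

\section{Conclusion}

Under (H1) and (H2), optimal crises end at almost every level, and the infinite-horizon problem is then a finite-horizon one. The possible size of the set of remaining levels is known exactly, both in general and for constraints of order at least two. This set can be residual for polynomial dynamics, and stay so under every small $C^2$ perturbation of the constraint.

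Some questions are not settled here. Our examples use an unstable coordinate that has to remain at zero, and Theorem \ref{thm-generic} keeps the dynamics fixed. We do not know whether, for a given initial state, a generic perturbation of both $f$ and $g$ restores finite termination. Proposition \ref{prop-pmp} gives no information on the null set of levels where $D(\lambda)=+\infty$. Finally, we have not derived second-order conditions for optimal trajectories that stay on the boundary of the viability kernel.

\end{document}
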